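\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof for a Combinatorial Problem\\ from Machine Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a binary matrix with $k$ distinct rows, and add up the numbers of distinct rows in all its submatrices on $q$ columns. H{\aa}vardstun, Kratochv\'{\i}l, Sunde and Telle settled a conjecture from machine teaching by showing that this sum is smallest when the rows are the numbers $0,\ldots,k-1$ in binary. We give a short, self-contained proof of their theorem. Induction on the number of columns immediately handles a matrix in which some column splits the rows evenly, and one flip of the last bit reduces every other matrix to this case. The proof uses neither Hamming weights nor iterated compressions.
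\end{abstract}

\section{Introduction}

In \emph{machine teaching} a teacher selects a few labelled examples, called a \emph{witness}, from which a learner is to identify a concept \cite{GK}. A concept class can be written as a binary matrix with a row for each concept and a column for each example. The witnesses on a set $Q$ of examples that fit at least one concept are then the distinct rows of the submatrix with columns $Q$.

While analysing a greedy teacher, Ferri et al.\ \cite{Ferri} asked how few such witnesses of size $q$ there can be for $k$ concepts and $n$ examples. Their conjectured minimizer was the matrix $H_{n,k}$ that lists $0,\ldots,k-1$ in binary. H{\aa}vardstun, Kratochv\'{\i}l, Sunde and Telle \cite{HKST} proved the conjecture. They express the count for $H_{n,k}$ as a sum of binomial coefficients depending on Hamming weights. They then compare such sums by extending a lemma of Graham \cite{Graham,JT} on bijections between intervals of integers.

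As noted in \cite{HKST}, the case $q=n-1$ is the edge isoperimetry problem for the hypercube \cite{Harper,Hart}. The general case also has an earlier form. A witness of size $q$ describes a subcube of $\{0,1\}^n$ of dimension $n-q$, and it fits no concept exactly when this subcube lies in the complement of the set of rows. Moreover, the complement of $H_{n,k}$ becomes $H_{n,2^n-k}$ when all bits are flipped. The result is therefore equivalent to the theorem of Bollob\'as and Radcliffe \cite{BR} and Bollob\'as and Leader \cite{BL} that, among sets of a given size, an initial segment of the binary order contains the most subcubes of each dimension.

Simon \cite{Simon} shortened the proof of \cite{BR} by appealing to Graham's lemma. The simplest self-contained proof that we know of, and the closest to ours, is the compression proof of \cite{BL}; see \cite[Lemma~8]{BLL} for a version on the hypercube. It first shows by induction that nothing is lost when the two sections of a set along a coordinate are replaced by initial segments. Three more steps follow: repeated compression is shown to terminate, the sets at which it can stop are classified, and the exceptional set among them is compared with the initial segment.

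We keep the first step and remove the other three. If the two sections have different sizes, we flip the last bit throughout the smaller initial segment. It stays inside the larger one, so the flip costs nothing. The last column now splits the rows evenly, and the induction hypothesis, applied along that column, gives exactly the desired bound. This use of the flip is our contribution. The count behind it, which pairs the odd part of one list with the even part of another, is familiar from the merging step of counting networks \cite{AHS}. Splitting by parity is also a standard tool for digit-sum recurrences such as the one in \cite{McIlroy}.

Section~\ref{sec:statement} fixes notation and states the theorem. Section~\ref{sec:sufficient} reduces it to the existence of one matrix, which is written down in Section~\ref{sec:construction}. The proof relies on none of the results cited above.

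\section{Statement of the main theorem}\label{sec:statement}

We follow the notation of \cite{HKST}. For $n\ge1$ and $0\le k\le 2^n$, let $\mathcal M_{n,k}$ consist of the binary matrices with $n$ columns and $k$ rows, no two of them equal. The order of the rows plays no role, so we treat such a matrix as a subset of $\{0,1\}^n$. We also read each row as a binary number whose last bit is the least significant. Thus
\[
H_{n,k}=\{0,1,\ldots,k-1\}.
\]
For a set $Q$ of columns, let $\operatorname{dif}(M(Q))$ be the number of distinct restrictions of rows of $M$ to $Q$, and put
\[
m_q(M)=\sum_{\substack{Q\subseteq\{1,\ldots,n\}\\ |Q|=q}}\operatorname{dif}(M(Q)),
\qquad h_q(n,k)=m_q(H_{n,k}).
\]
We allow every integer $q$. The sum is $0$ if $q<0$, if $q>n$ or if $M$ has no rows, and $m_0(M)=1$ for nonempty $M$. Clearly $m_q$ does not decrease when rows are added, and does not change when all bits of a column are flipped.

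\begin{thm}[{\cite[Theorem~2.1]{HKST}}]\label{thm:main}
For all integers $n\ge1$, $0\le k\le 2^n$ and $q$,
\[
\min_{M\in\mathcal M_{n,k}}m_q(M)=h_q(n,k).
\]
\end{thm}

\section{A sufficient condition}\label{sec:sufficient}

Call a column of a matrix with $k$ rows \emph{balanced} if it contains $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ ones. Given $n\ge2$ and $q$, we abbreviate
\[
g(a,b)=h_q(n-1,a)+h_{q-1}(n-1,a)+h_{q-1}(n-1,b)
\]
for $0\le b\le a\le 2^{n-1}$. We will deduce Theorem~\ref{thm:main} from the following statement, which is proved in Section~\ref{sec:construction}.

\begin{prop}\label{prop:balanced}
If $n\ge2$ and $0\le b<a\le2^{n-1}$, then some $B\in\mathcal M_{n,a+b}$ has a balanced column and satisfies $m_q(B)=g(a,b)$.
\end{prop}

The \emph{sections} $M_0$ and $M_1$ of a matrix $M$ along a column are obtained by taking the rows with a $0$, respectively a $1$, in that column and then deleting the column. The next lemma is the usual decomposition along a column; compare Lemmas~3.2 and~3.3 of \cite{HKST}.

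\begin{lemma}\label{lem:split}
Let $n\ge2$. The sections of $M\in\mathcal M_{n,k}$ along any column satisfy
\begin{equation}\label{eq:split}
m_q(M)=m_q(M_0\cup M_1)+m_{q-1}(M_0)+m_{q-1}(M_1).
\end{equation}
In particular,
\begin{equation}\label{eq:H}
h_q(n,k)=g(\lceil k/2\rceil,\lfloor k/2\rfloor).
\end{equation}
\end{lemma}

\begin{proof}
The sets $Q$ that avoid the column contribute the first term of \eqref{eq:split}. A set $Q$ that contains the column distinguishes rows from different sections, so these sets contribute the other two terms. For \eqref{eq:H}, split $H_{n,k}$ along its last column. The sections are $H_{n-1,\lceil k/2\rceil}$ and its subset $H_{n-1,\lfloor k/2\rfloor}$.
\end{proof}

\begin{lemma}\label{lem:implies}
Theorem~\ref{thm:main} follows from Proposition~\ref{prop:balanced}.
\end{lemma}

\begin{proof}
Since $H_{n,k}\in\mathcal M_{n,k}$, it suffices to show that $m_q(M)\ge h_q(n,k)$ for all $M\in\mathcal M_{n,k}$. We use induction on $n$, for all $k$ and $q$ at once. If $n=1$, then $M$ equals $H_{1,k}$ up to flipping its column.

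Let $n\ge2$, and let $A\subseteq\{0,1\}^n$ be arbitrary. The union of two sections contains the larger one, so \eqref{eq:split} and the induction hypothesis give
\begin{equation}\label{eq:bound}
m_q(A)\ge g(a,b)\quad\text{if $A$ has sections of sizes $a\ge b$ along some column.}
\end{equation}
By \eqref{eq:H} and \eqref{eq:bound}, the desired inequality holds for every matrix in $\mathcal M_{n,k}$ that has a balanced column.

Now suppose that $M$ has no balanced column. Its sections along the first column then have sizes $a>b$. The matrix $B\in\mathcal M_{n,k}$ of Proposition~\ref{prop:balanced} does have a balanced column, and hence
\[
m_q(M)\ge g(a,b)=m_q(B)\ge h_q(n,k).\qedhere
\]
\end{proof}

\section{Proving Proposition~\ref{prop:balanced}}\label{sec:construction}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Let $H'$ be $H_{n-1,b}$ with its last column flipped, and let
\[
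B=\begin{pmatrix}\mathbf 0&H_{n-1,a}\\ \mathbf 1&H'\end{pmatrix},
\]
where $\mathbf 0$ and $\mathbf 1$ are constant columns. Flipping the last bit changes a number by one, so every row of $H'$ is at most $b\le a-1$. Thus $H'\subseteq H_{n-1,a}$. As $m_{q-1}(H')=h_{q-1}(n-1,b)$, applying \eqref{eq:split} to the first column gives $m_q(B)=g(a,b)$.

The last column of $B$ contains $\lfloor a/2\rfloor+\lceil b/2\rceil$ ones. This integer is within $1/2$ of $(a+b)/2$, so the column is balanced.
\end{proof}

In view of Lemma~\ref{lem:implies}, the proof of Theorem~\ref{thm:main} is complete.

As an illustration, take $n=3$, $a=3$ and $b=1$. Ordinary compression along the first column gives the rows $000,001,010,100$. This is the exceptional set of the compression proof: no further compression changes it, and none of its columns is balanced. Our matrix $B$ has the rows $000,001,010,101$. It has the same value of $m_q$ for every $q$, and its last column is balanced.

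\section{Conclusion}

We have obtained the theorem of \cite{HKST}, for all $n$, $k$ and $q$, by applying the bound \eqref{eq:bound} twice: once to the given matrix and once to an explicit matrix with a balanced column. At no point was it necessary to evaluate $h_q(n,k)$. Through the complementation described in the introduction, the same argument proves the theorem of \cite{BR,BL} on subcubes of the hypercube, and with it the exact edge isoperimetric inequality.

\end{document}
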